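\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Gc}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximate Capacity of Index Coding\\ via Partitions into Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hereditary class of undirected graphs whose Ramsey numbers satisfy
$R(i,j)\le ci^aj^b$, a theorem of Arbabjolfaei and Kim states that clique
covering is within a factor of
$\gamma=c^{\frac{1}{a+b+1}}n^{\frac{a+b}{a+b+1}}$ of the broadcast rate on every
$n$-node graph in the class. A short counting proof is given, with this exact
factor and for every $n$. It shows that such a graph splits into at most
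$\gamma$ perfect graphs, each consisting of a clique or an independent set and
at most two further nodes. The same factor follows for messages of unequal
lengths. An example shows that heredity cannot be dropped.
\end{abstract}

\section{Introduction}

In index coding, a server holds messages $x_1,\ldots,x_n\in\{0,1\}^t$ and makes
one broadcast to $n$ receivers. Receiver $j$ wants $x_j$ and already knows some
of the other messages. We consider symmetric side information, described by an
undirected graph $G$ on $[n]=\{1,\ldots,n\}$: receiver $j$ knows $x_i$ exactly
when $i$ and $j$ are adjacent.

A $(t,r)$ index code maps the messages to $r$ bits from which each receiver,
using what it knows, can always determine its own message. The \emph{broadcast
rate} $\beta(G)$ is the infimum of $r/t$ over all such codes. The clique
covering scheme of Birk and Kol~\cite{BK} has rate $\theta(G)$, the least number
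of cliques that partition the nodes. We say that it approximates the broadcast
rate within a factor of $\gamma$ if $\theta(G)\le\gamma\beta(G)$.

Ramsey theory was brought to this approximation problem by Blasiak, Kleinberg,
and Lubetzky~\cite{BKL}. Building on their method, Arbabjolfaei and
Kim~\cite[Theorem~1]{AK} obtained the factor
\begin{equation}\label{eq:gamma}
\gamma=c^{\frac{1}{a+b+1}}\,n^{\frac{a+b}{a+b+1}}
\end{equation}
for classes with Ramsey numbers at most $ci^aj^b$. They separate the cases of
small and large $\theta(G)$, apply a lemma of Alon and Kahale~\cite{AlonKahale}
in the second case, invert the Ramsey bound, and balance the two estimates. The
arguments of the Ramsey number are treated as real variables in this
calculation. The class is also implicitly taken to be hereditary, that is,
closed under induced subgraphs.

Chawin and Haviv~\cite{CH} state the theorem with heredity made explicit and
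improve its order of growth, to $O(n^{1-1/\max(a,b)})$ if $\max(a,b)>1$ and to
$O(\log n)$ if $\max(a,b)=1$. Extending an argument of Boppana and
Halld\'orsson~\cite{BH}, they remove cliques of varying sizes, charge each clique
to its nodes, and estimate the resulting sum by an integral. Their bounds are
asymptotically better than \eqref{eq:gamma} and have unspecified constants.

In this paper, we prove the theorem of Arbabjolfaei and Kim, for hereditary
classes and with the exact factor \eqref{eq:gamma}, by splitting $G$ into at
most $\gamma$ subproblems on which clique covering is optimal. We remove cliques
and independent sets of one fixed size, without distinguishing between the two,
and hand out the leftover nodes two to a set. The construction never looks at
the independence number or the clique cover number of $G$. There are thus no
regimes to balance and no sum to estimate, and nothing is lost in rounding. The
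partition also gives the same factor for messages of unequal lengths. Finally,
we show that the theorem is false without heredity.

Two of the ingredients are standard. Partitions into cliques and independent
sets are the subject of cochromatic theory~\cite{LS,EG}, where they are commonly
built by repeated use of Ramsey's theorem. Covers by perfect subgraphs were used
by Gerke and McDiarmid~\cite{GM} to bound the imperfection ratio. The step that
we have not seen elsewhere is to absorb the leftover nodes into the removed
sets, so that they need no parts of their own.

We write $G|_S$ for the subgraph induced by a set $S$ of nodes, and $\alpha(G)$
for the largest size of an independent set in $G$.

\section{Mathematical Preliminaries}

\subsection{Some Graph Classes}

A graph is \emph{perfect} if $\theta=\alpha$ for each of its induced subgraphs.
The inequality $\theta\ge\alpha$ always holds, since a clique meets an
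independent set in at most one node. A set of nodes, possibly empty, is
\emph{homogeneous} if it is a clique or an independent set.

The following is a small special case of the classical fact that bipartite
graphs, their complements, and split graphs are perfect. We check it directly.

\begin{lemma}\label{lem:perfect}
A graph consisting of a homogeneous set $S$ and at most two further nodes is
perfect.
\end{lemma}

\begin{IEEEproof}
Induced subgraphs have the same form, so it suffices to show $\theta\le\alpha$.

Let $S$ be independent, and let the graph have $h$ nodes. If there is a triangle
or a pair of disjoint edges, then $\theta\le h-2\le\alpha$. Otherwise the edges,
if there are any, form a star, and $\theta=\alpha$.

Let $S$ be a clique, so that $\theta\le3$. The claim is clear if $\theta\le2$.
If $\theta=3$, then there are two further nodes, they are nonadjacent, and some
node of $S$ is adjacent to neither (or else $S$ could be divided between them).
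Hence $\alpha\ge3$.
\end{IEEEproof}

\subsection{Ramsey Numbers}

\begin{definition}
The Ramsey number $R_\Gc(i,j)$ of a class $\Gc$ is the least positive integer
$N$ such that each member of $\Gc$ with $N$ or more nodes contains an $i$-node
clique or a $j$-node independent set.
\end{definition}

If $\Gc$ is hereditary and $G\in\Gc$, then any $R_\Gc(k,k)$ nodes of $G$ include
a homogeneous set of size $k$. Since Ramsey numbers are at least $1$, a bound
$R_\Gc(i,j)\le ci^aj^b$ for all $i,j\ge1$ forces $c\ge1$ and $a,b\ge0$.

\section{Existing Bounds on the Broadcast Rate}

The proof needs only the two basic bounds on $\beta$.

\begin{proposition}[Birk and Kol~\cite{BK}; Bar-Yossef, Birk, Jayram, and
Kol~\cite{BBJK}]\label{prop:basic}
Every undirected graph $G$ satisfies $\alpha(G)\le\beta(G)\le\theta(G)$.
\end{proposition}

\begin{IEEEproof}
For the upper bound, send the bitwise parity of the messages in each clique of
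a partition. Each receiver knows all the other terms in the parity of its
clique. For the lower bound, fix the messages outside an independent set $I$.
The receivers in $I$ then decode from the broadcast alone, so $r\ge t|I|$.
\end{IEEEproof}

\section{Undirected Graphs}

We now prove the main result. Its last assertion is \cite[Theorem~1]{AK}.

\begin{theorem}\label{thm:main}
Let $\Gc$ be a hereditary class of undirected graphs with
$R_\Gc(i,j)\le ci^aj^b$ for all positive integers $i,j$. Let $G\in\Gc$ have
$n\ge1$ nodes, and let $\gamma$ be as in \eqref{eq:gamma}. Then the nodes of $G$
can be partitioned into at most $\gamma$ sets that induce perfect graphs.
Consequently,
\[
\beta(G)\le\theta(G)\le\gamma\,\beta(G).
\]
\end{theorem}

\begin{IEEEproof}
If $\gamma>n$, take single nodes as the parts. Otherwise, let
$m=\lfloor\gamma\rfloor$ and $k=\lfloor n/\gamma\rfloor\ge1$. Since
\[
R_\Gc(k,k)\le c\,(n/\gamma)^{a+b}=\gamma,
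\]
any $m$ nodes of $G$ include a homogeneous set of size $k$. In particular
$k\le m$, and so
\begin{equation}\label{eq:count}
n\le(m+1)(k+1)-1\le mk+2m.
\end{equation}

Start with $m$ empty parts. While more than $2m$ nodes are unassigned, move a
homogeneous set of $k$ of them into an empty part. By \eqref{eq:count}, this
happens at most $m$ times. Then distribute the remaining nodes, at most two to
each part. By Lemma~\ref{lem:perfect}, every part induces a perfect graph.

Summing over the parts $P$ gives
\[
\theta(G)\le\sum_P\theta(G|_P)=\sum_P\alpha(G|_P)\le\gamma\,\alpha(G),
\]
and Proposition~\ref{prop:basic} completes the proof.
\end{IEEEproof}

The partition does not depend on the lengths of the messages, and so it serves
for all lengths at once. To see this, we use a theorem of
Lov\'asz~\cite{Lovasz}: a perfect graph stays perfect when each node is replaced
by an independent set of copies, with copies of adjacent nodes made adjacent.

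\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let message $j$ have $t_j$
bits, for arbitrary positive integers $t_1,\ldots,t_n$. Then some index code
that sends only parities over cliques is at most $\gamma$ times as long as the
shortest index code.
\end{corollary}

\begin{IEEEproof}
Let $w$ be the maximum of $\sum_{j\in I}t_j$ over the independent sets $I$ of
$G$. As in Proposition~\ref{prop:basic}, every code has at least $w$ bits.
Replace each node $j$ by $t_j$ copies, one for each bit of $x_j$. Each part in
Theorem~\ref{thm:main} becomes a perfect graph with independence number at most
$w$, so it splits into at most $w$ cliques. Sending one parity per clique takes
at most $\gamma w$ bits.
\end{IEEEproof}

\section{Nonhereditary Classes}

Heredity is not written in the statement of \cite[Theorem~1]{AK}, so we verify
that it is needed. This section plays no part in the proof above. We use a graph
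of Frankl and Wilson~\cite{FW} and a code of the kind constructed by Lubetzky
and Stav~\cite{LubetzkyStav}. We also use the theorem of Ray-Chaudhuri and
Wilson~\cite{RW}: for $1\le s\le d\le q$, a family of $d$-subsets of $[q]$ whose
pairwise intersections take at most $s$ sizes has at most $\binom{q}{s}$
members.

\begin{proposition}
There is a nonhereditary class $\Gc$ with $R_\Gc(i,j)\le2ij$ that contains
$n$-node graphs with $\theta/\beta=\Omega(n^{3/4})$ for arbitrarily large $n$.
Thus the factor $2^{1/3}n^{2/3}$ given by \eqref{eq:gamma} fails for $\Gc$.
\end{proposition}

\begin{IEEEproof}
For $q\ge48$, let $H$ have the $48$-subsets of $[q]$ as nodes, with distinct $A$
and $B$ adjacent if $|A\cap B|\equiv6\pmod 7$. The intersection sizes within a
clique lie among the six numbers $6,13,\ldots,41$. Hence
$\theta(H)\ge\binom{q}{48}/\binom{q}{6}$.

Regard one-bit messages as integers modulo $7$. For each $6$-subset $T$ of
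$[q]$, use three bits to send $\sum_{B\supseteq T}x_B$. By adding these sums
over $T\subseteq A$, receiver $A$ obtains
\[
\sum_B\binom{|A\cap B|}{6}x_B \pmod 7.
\]
Modulo $7$, the coefficient $\binom{\ell}{6}$ is $1$ if $\ell\equiv6$ and $0$
otherwise. The sum is therefore $x_A$ plus messages known to $A$, and so
$\beta(H)\le3\binom{q}{6}$.

Let $G_q$ be the disjoint union of $H$ and a clique with the same number of
nodes. It has $n=2\binom{q}{48}$ nodes, with $\theta(G_q)\ge\theta(H)$ and
$\beta(G_q)\le3\binom{q}{6}+1$. Thus
\[
\theta(G_q)/\beta(G_q)=\Omega(q^{36})=\Omega(n^{3/4}).
\]
Half the nodes of $G_q$ form a clique, so the class $\Gc=\{G_q:q\ge48\}$
satisfies $R_\Gc(i,j)\le2i\le2ij$.
\end{IEEEproof}

\end{document}
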